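# How Fast Can Online Imitation Learning Improve? Optimal Bias-Dependent Rates under Slowly Varying State Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Online imitation learning (IL) trains a policy in rounds, each time asking an expert to label the states that the current policy visits. For convex, smooth, non-negative losses, Yan, Boots and Cheng proved that the excess loss after $N$ rounds is $\tilde O(1/N+\sqrt{\xi/N})$, where $\xi$ is the policy class bias. We determine how far this rate can be improved in their leading example, linear policies with quadratic losses in high dimension. Without further assumptions it is optimal, even with unlimited data per round. If the visited features are Lipschitz in the policy parameter, the optimal rate with unlimited data becomes $\Theta(1/N^2+(\xi/N)^{2/3})$. If the expert's actions are Lipschitz too, the rate has four regimes. One is a plateau at $N^{-4/3}$, on which lowering the bias does not speed up learning. Our lower bounds hold for all randomized learners. One data-aggregation algorithm matches them for every batch size, up to a logarithm in one sampling term.

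## 1 INTRODUCTION

Imitation learning (IL) uses an expert's advice to shorten the search for a good policy. In online IL [Ross et al., 2011], the learner alternates between running its policy and fitting the expert's actions on the states it has reached. Each round requires a new deployment, so the number of rounds is a basic cost.

In practice this number is often small. Yan et al. [2021] explained this by a rate of $\tilde O(1/N+\sqrt{\xi/N})$, which improves as the policy class bias $\xi$ shrinks. They also stressed that IL losses are not fully adversarial: the expert is fixed, and the state distribution moves slowly with the policy. Their proof, however, does not use slow variation. This leaves two questions. Can one fixed environment and expert force their rate? And what is the right dependence on the bias when the distribution does vary slowly?

In this work, we answer both for linear policies with quadratic losses. We find the minimax number of rounds as a function of the accuracy, the bias, the batch size, and two constants that measure how quickly the features and the expert's actions vary.

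Concretely, a deterministic MDP with two time steps already forces the rate of Yan et al. for every $\xi>0$. Under slow variation, both exponents change, and the optimal rate with exact feedback is $1/N^2+(\xi/N)^{2/3}$. Reaching twice the bias then takes $\Theta(1/\sqrt\xi)$ rounds instead of $\Theta(1/\xi)$. A Lipschitz expert allows a further improvement, which we also determine. The upper bounds need neither strong convexity nor a dynamics model, and they do not depend on the horizon.

The exponent $2/3$ arises because slow variation makes the environment reveal features before they matter, while bias lets the expert withhold useful labels for those features. Our main construction balances these two effects.

We finish with two case studies, including a short proof that minimum-norm DAgger attains the optimal rate when there is no bias. Full proofs are in the Appendix.

## 2 BACKGROUND: ONLINE IL

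### 2.1 Policies and Losses

Let $\Theta$ be the Euclidean unit ball of $\mathbb R^d$. A linear policy takes the action $\pi_\theta(s)=\Phi(s)\theta$, where the known feature matrix has operator norm $\|\Phi(s)\|\le1$. Let $P_\theta$ be the state distribution of $\pi_\theta$ in an unknown MDP, averaged over the horizon. For a deterministic expert $\pi_{\rm e}$, define
$$l_\theta(u)=\mathbb E_{s\sim P_\theta}\|\Phi(s)u-\pi_{\rm e}(s)\|^2,\qquad F(\theta)=l_\theta(\theta).$$
Each $l_\theta$ is convex, 2-smooth and non-negative. The function $F$ is the usual surrogate objective of online IL. We also write
$$\Sigma_\theta=\mathbb E_{P_\theta}[\Phi^\top\Phi],\qquad G(\theta)=\mathbb E_{P_\theta}[\Phi^\top(\Phi\theta-\pi_{\rm e})],\qquad \|v\|_M^2=v^\top Mv .$$

### 2.2 Online IL Algorithms

In round $n$, a learner chooses $\theta_n\in\Theta$ using its past observations and its own randomness. It then observes $m$ independent rollouts of $\pi_{\theta_n}$, labeled by the expert. The case $m=\infty$, which we call *exact feedback*, reveals the law of the labeled rollout. As in Algorithm 1 of Yan et al. [2021], the learner is judged by the best policy in its sequence.

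### 2.3 Guarantees of Online IL

Yan et al. bound the average of $F(\theta_n)$ minus the average loss of the best fixed policy by $\tilde O(1/N+\sqrt{\xi/N})$. Lavington et al. [2022] give similar bounds for regularized data aggregation. They also give a horizon-dependent constant regret bound for DAgger without bias.

When $G$ is Lipschitz and feedback is exact, the analysis of extragradient and optimistic methods gives $O(1/N)$ for any bias [Nemirovski, 2004; Rakhlin and Sridharan, 2013]. Cheng et al. [2019] brought these methods to IL. They obtain $O(1/N^2)$ under strong convexity and a realizable predictive model.

## 3 OPTIMAL BIAS-DEPENDENT RATES

### 3.1 Setup and Assumptions

Fix $\xi\in[0,1]$ and $1\le L\le K\le\infty$, all known to the learner.

**Assumption 1 (Bias).** Some $\theta^\star\in\Theta$ satisfies $l_\theta(\theta^\star)\le\xi$ for all $\theta\in\Theta$.

**Assumption 2 (Slow variation).** For all $\theta,\theta'\in\Theta$, there is a coupling of $s\sim P_\theta$ and $s'\sim P_{\theta'}$ such that
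$$\mathbb E\|\Phi(s)-\Phi(s')\|^2\le L^2\|\theta-\theta'\|^2,\qquad \mathbb E\|\pi_{\rm e}(s)-\pi_{\rm e}(s')\|^2\le K^2\|\theta-\theta'\|^2 .$$
An infinite constant means that the corresponding condition is dropped.

Both constants are finite if $\theta\mapsto P_\theta$ is Lipschitz in the 2-Wasserstein distance and $\Phi,\pi_{\rm e}$ are Lipschitz in the state. The case $K=\infty$ covers discontinuous experts, such as search procedures. Related conditions appear in Cheng and Boots [2018] and Perdomo et al. [2020].

For an accuracy $\varepsilon\in(0,1]$, we say that a run *succeeds* if $\min_{n\le N}F(\theta_n)\le\xi+\varepsilon$. Define
$$\nu=\min\{L\sqrt\varepsilon,1\},\qquad \mathcal N=\frac\nu\varepsilon\left(1+\sqrt{\frac\xi\varepsilon}+\min\Big\{\frac\xi\varepsilon,\frac K{\sqrt\nu}\Big\}\right).\tag{1}$$
For $L=K=\infty$, this is of order $1/\varepsilon+\xi/\varepsilon^2$. For $\varepsilon\le1/L^2$, it equals
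$$\frac L{\sqrt\varepsilon}+\frac{L\sqrt\xi}\varepsilon+\min\Big\{\frac{L\xi}{\varepsilon^{3/2}},\frac{K\sqrt L}{\varepsilon^{3/4}}\Big\}.$$

### 3.2 Lower Bound

**Theorem 1.** *There is a universal $c>0$ with the following property. Suppose*
$$N\le c\left(\mathcal N+\frac1m\Big(\frac1\varepsilon+\frac\xi{\varepsilon^2}\Big)\right).$$
*Then there is a dimension $d$, polynomial in $1/\varepsilon$, in which every randomized learner succeeds with probability at most $1/4$ on some problem satisfying Assumptions 1 and 2. If $N\le c\,\mathcal N$, the MDP can be taken deterministic, with horizon $2$ when $\xi>0$ and horizon $2N$ when $\xi=0$.*

The theorem also applies to the criterion of Yan et al., because
$$\frac1N\sum_nF(\theta_n)-\min_{u\in\Theta}\frac1N\sum_nl_{\theta_n}(u)\ \ge\ \min_nF(\theta_n)-\xi .$$

### 3.3 Matching Upper Bound

Our algorithm aggregates data, uses the last gradient as a prediction, and restarts whenever its fit leaves a small ball. Set
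$$C_0=40000,\qquad \rho^2=\frac\varepsilon{4\nu},\qquad J=\lceil88/\rho^2\rceil,\qquad \Lambda=\log(8dJ),$$
$$T=\left\lceil C_0\Big(1+\sqrt{\frac\xi\varepsilon}+\min\Big\{\frac\xi\varepsilon,\frac K{\sqrt\nu}\Big\}+\frac{\Lambda+\xi/\varepsilon}{m\nu}\Big)\right\rceil,\qquad\lambda=4\nu T^2 .\tag{2}$$
The weights are $w_0=C_0$ and $w_t=t+199$ for $t\ge1$. The sampled loss $\hat l_t$ averages the squared error over $m$ states, one drawn uniformly from each rollout. Under exact feedback, $\hat l_t=l_{\theta_t}$.

> **Algorithm 1: Data aggregation with midpoint restarts**
>
> Set $p=0$ and run $J$ epochs. In each epoch, let $B=\{u\in\Theta:\|u-p\|\le\rho\}$ and $Q_{-1}(u)=\lambda\|u-p\|^2$. For $t=0,1,\dots,T$:
>
> 1. If $t=0$, set $\theta_0=p$. Otherwise set $\theta_t=\arg\min_{u\in B}\,\{Q_{t-1}(u)+2w_t\langle h_t,u\rangle\}$, where $h_1=0$ and $h_t=\hat g_{t-1}$ for $t\ge2$.
> 2. Run $\pi_{\theta_t}$ and form $\hat l_t$. Set $\hat g_t=\frac12\nabla\hat l_t(\theta_t)$, $Q_t=Q_{t-1}+w_t\hat l_t$ and $z_t=\arg\min_\Theta Q_t$.
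> 3. If $z_t\notin B$ or $t=T$, replace $p$ by $(p+z_t)/2$ and end the epoch.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 succeeds with probability at least $3/4$. For a universal constant $C$, its number of rounds is at most*
$$C\left(\mathcal N+\frac1m\Big(\frac{\log(2d/\varepsilon)}\varepsilon+\frac\xi{\varepsilon^2}\Big)\right).$$

Independent repetition raises the success probability to $1-\delta$ at the cost of a factor $O(\log(1/\delta))$. With exact feedback the algorithm is deterministic, so it always succeeds. The dimension-free minimax number of rounds is then $\Theta(\mathcal N)$, with no logarithmic gap. Table 1 solves this relation for $\varepsilon$.

**Table 1:** Excess loss after $N$ rounds with exact feedback, up to constants.

| Setting | Bias | Earlier upper bound | Minimax rate |
|---|---|---|---|
| $L=K=\infty$ | any | $1/N+\sqrt{\xi/N}$ | $1/N+\sqrt{\xi/N}$ |
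| $L=1,\ K=\infty$ | any | $1/N+\sqrt{\xi/N}$ | $N^{-2}+(\xi/N)^{2/3}$ |
| $L=K=1$ | $\xi\le N^{-2}$ | $1/N$ | $N^{-2}$ |
| $L=K=1$ | $N^{-2}\le\xi\le N^{-1}$ | $1/N$ | $(\xi/N)^{2/3}$ |
| $L=K=1$ | $N^{-1}\le\xi\le N^{-2/3}$ | $1/N$ | $N^{-4/3}$ |
| $L=K=1$ | $N^{-2/3}\le\xi\le1$ | $1/N$ | $\sqrt\xi/N$ |

**Performance Criterion.** Theorem 2 compares the best deployed policy with the bound $\xi$. It is not a regret bound, since the first round alone can add $\Omega(1/N)$ to the average regret. Exact feedback identifies the best policy at no cost. With finite batches, identifying it requires a separate evaluation, which neither we nor Yan et al. count.

**Related Work in Learning.** Srebro et al. [2010] showed that bias-dependent rates are tight in the number of *samples*. The $1/m$ term of Theorem 1 is a variant of that fact. Such bounds vanish under exact feedback. For a fixed distribution, Woodworth and Srebro [2021] obtain $1/N^2+1/(Nm)+\sqrt{\xi/(Nm)}$ with minibatch gradients. Theorem 1 shows that online IL cannot in general match this rate, even when $L=K=1$ and whole loss functions are observed.

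In performative prediction, Khorsandi et al. [2025] prove geometric lower bounds for a class of retraining methods under strong convexity. Farina and Perdomo [2026] show that about $d\log(1/\varepsilon)$ deployments are necessary and sufficient for stable mixtures under arbitrary distribution maps, when $\varepsilon\le1/d$. Our results concern high dimension, where the bias and the speed of variation determine the rate.

### 3.4 Proof Sketch for Theorems 1 and 2

The lower bound hides $\theta^\star$ in $N$ random directions and releases one per round. This device is standard in oracle complexity [Nemirovski and Yudin, 1983; Woodworth and Srebro, 2016]. The new difficulty is that the learner sees the entire loss, and this loss must change slowly.

Learning $w$ directions moves the policy by $\sqrt{w/N}$. A feature that starts to appear $w$ rounds early can therefore grow to size $a\approx L\sqrt{w/N}$. The expert labels these early features with zero, which reveals nothing but lets the learner outperform $\theta^\star$ by about $a^2w/N$. The expert then spends its bias on exaggerating the current direction, which costs the learner about $a\sqrt{\xi/N}$. Optimizing $w$ gives $(L\xi/N)^{2/3}$. A Lipschitz expert can exaggerate by only about $K/\sqrt N$, and this cap produces the plateau.

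For the upper bound, the matrices $\Sigma_\theta+\nu I$ are comparable throughout a ball of radius $\rho$. Aggregated data therefore give a good preconditioner within an epoch. A similar use of locally stable Hessians appears in Carmon et al. [2020]. Inside the ball we use optimistic Follow-the-Regularized-Leader with increasing weights [Rakhlin and Sridharan, 2013; Cheng et al., 2019]. The midpoint step is Krasnoselskii's averaging, and it turns an early exit from the ball into progress. Each unsuccessful epoch reduces $\|p-\theta^\star\|^2$ by order $\rho^2$ in expectation, so $O(1/\rho^2)$ epochs suffice.

## 4 CASE STUDIES

### 4.1 DAgger without Bias

Suppose $\xi=0$ and feedback is exact. *Minimum-norm DAgger* starts at $\theta_1=0$ and takes $\theta_{n+1}$ to be the shortest minimizer of $\sum_{i\le n}l_{\theta_i}$. It has no parameters to tune.

**Proposition 1.** *If $L<\infty$, then $\sum_{n\ge2}\sqrt{F(\theta_n)}\le L$. Hence $\min_{n\le N}F(\theta_n)\le L^2/(N-1)^2$ for $N\ge2$.*

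*Proof.* The sets of minimizers in $\mathbb R^d$ are nested affine subspaces containing $\theta^\star$. With $\Delta_n=\theta_{n+1}-\theta_n$, Pythagoras' theorem gives $\sum_n\|\Delta_n\|^2\le\|\theta^\star\|^2\le1$.

The policy $\theta_{n+1}$ agrees with the expert under $P_{\theta_n}$, so $F(\theta_n)=\|\Delta_n\|^2_{\Sigma_{\theta_n}}$. For $n\ge2$, both $\theta_n$ and $\theta_{n+1}$ agree with the expert under $P_{\theta_{n-1}}$, so $\|\Delta_n\|_{\Sigma_{\theta_{n-1}}}=0$. Lemma 1 in Appendix A now gives $\sqrt{F(\theta_n)}\le L\|\Delta_{n-1}\|\|\Delta_n\|$. Sum over $n$ and apply Cauchy–Schwarz. ∎

By Theorem 1, this rate is optimal for $N\ge L^2$.

The proposition also bears on absolute-error losses, for which Yan et al. [2021, Section 4.1] suggest an initial $1/N$ phase by a smoothing argument. Since $F(0)\le1$, Jensen's inequality bounds the average absolute error over $N$ rounds by $(1+L)/N$, without smoothing. Some regularity is necessary for this. When $L=\infty$, the construction of Appendix B.2 forces an absolute error of at least $1/(192\sqrt N)$ in every round.

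### 4.2 Choosing the Batch Size

When $L=K=\infty$, unlimited data per round gives the same worst-case order as a single sample. Under slow variation, larger batches save rounds. For example, take $L=1$ and $\varepsilon=\xi>0$. Algorithm 1 reaches loss $2\xi$ in $O(\xi^{-1/2})$ rounds with $O(\xi^{-1/2}\log(2d/\xi))$ rollouts each. By Theorem 1, the number of rounds is optimal, and the total number of rollouts is optimal up to the logarithm.

## 5 CONCLUSION

We determined the minimax round complexity of online IL with linear policies and quadratic losses. The rate of Yan et al. is optimal under their assumptions. The slow variation that motivates their work permits faster rates, with different exponents in both $N$ and $\xi$.

The results have limits. They concern the imitation loss of policies in the class, and the lower bounds need high dimension. The upper bound uses the quadratic form of the loss and known problem constants. Finally, Assumption 2 measures variation in parameter space, and our two-step MDPs strongly amplify a small first action. Dynamics that are contractive in the actions may allow still faster rates.

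# Appendices

## A PROOF OF TOOL LEMMAS

**Lemma 1.** *If $L<\infty$, then $\|v\|_{\Sigma_\theta}\le\|v\|_{\Sigma_{\theta'}}+L\|\theta-\theta'\|\|v\|$ for all $v$.*

*Proof.* Under the coupling of Assumption 2, apply Minkowski's inequality to $\Phi(s)v=\Phi(s')v+(\Phi(s)-\Phi(s'))v$. ∎

The next lemma is a standard application of the method of Tropp [2011].

**Lemma 2.** *Let $X_1,X_2,\dots$ be adapted symmetric $d\times d$ matrices with $0\preceq X_j\preceq I$, and let $\Lambda>0$. With probability at least $1-de^{-\Lambda}$, for all $k$,*
$$\sum_{j\le k}X_j\succeq\frac12\sum_{j\le k}\mathbb E_{j-1}X_j-\Lambda I .$$

*Proof.* For fixed symmetric $H$ and bounded random symmetric $X$, Lieb's theorem gives $\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}\exp(H+\log\mathbb Ee^X)$ [Tropp, 2012, Corollary 3.3]. Since $e^{-X_j}\preceq I-X_j/2$ and $\log Y\preceq Y-I$, we have $\log\mathbb E_{j-1}e^{-X_j}\preceq-\frac12\mathbb E_{j-1}X_j$. The trace exponential is monotone, so $\operatorname{tr}\exp\sum_{j\le k}(\frac12\mathbb E_{j-1}X_j-X_j)$ is a positive supermartingale starting at $d$. By Ville's inequality, it ever exceeds $e^\Lambda$ with probability at most $de^{-\Lambda}$. ∎

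## B PROOF OF THEOREM 1

In every construction, a state is a tuple consisting of its feature matrix, its expert action, the time step and possibly some memory. Observing a state reveals only this tuple. Actions of different lengths are padded with zeros.

### B.1 Hidden Directions

Given an integer $n$, split $\mathbb R^d$ into $n$ blocks of size $k=\lceil32n\log(4n^2)\rceil$. Let $\Pi_i$ be the projection onto block $i$. Draw independent unit vectors $v_1,\dots,v_n$, where $v_i$ is supported on block $i$ and has independent uniform entries $\pm1/\sqrt k$. Put $\theta^\star=n^{-1/2}\sum_iv_i$.

If $\theta\in\Theta$ is independent of $v_i$, Hoeffding's inequality gives
$$\Pr\Big[\langle\theta,v_i\rangle>\frac1{4\sqrt n}\Big]\le e^{-k/(32n)}\le\frac1{4n^2}.\tag{3}$$
It suffices to bound the learner's success probability averaged over the $v_i$, since some fixed choice does no better than the average.

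Write $x_+=\max\{x,0\}$ and define the following functions of $\theta$:
$$\delta_i=\min\{1,(2-4\sqrt n\langle\theta,v_i\rangle)_+\},\qquad D_i=\Big(\sum_{j<i}\delta_j^2\Big)^{1/2},$$
$$\mu_i=\delta_i(1-D_i)_+,\qquad f=\sum_i\mu_iv_i .$$
Here $\delta_i$ measures how much of direction $i$ remains unlearned, and $f$ points along the first such directions. The vector $\delta$ and each $D_i$ are $4\sqrt n$-Lipschitz in $\theta$. For $r>0$, the indices with $D_i<r$ form an initial segment, so
$$\sum_{i:D_i<r}\delta_i^2\le r^2+1.\tag{4}$$

**Lemma 3.**

1. *$\|f\|\le\sqrt2$, and $f$ is $12\sqrt n$-Lipschitz in $\theta$.*
2. *If $\mu_i>0$, then $\langle v_i,\theta^\star-\theta\rangle\ge1/(2\sqrt n)$.*
3. *If $\delta_n=1$, then $\sum_i\mu_i\ge1/4$.*

*Proof.* (1) The norm bound follows from (4) with $r=1$. For two parameters, distinguished by primes, let $\chi_i=(1-D_i)_+$. Then $|\chi_i-\chi_i'|\le\|\delta-\delta'\|$. If $\chi_i\ge\chi_i'$, write
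$$\mu_i-\mu_i'=\chi_i'(\delta_i-\delta_i')+\delta_i(\chi_i-\chi_i').$$
The second term vanishes unless $D_i<1$. If $\chi_i<\chi_i'$, use the symmetric decomposition. Applying (4) to both parameters gives $\|\mu-\mu'\|\le(1+\sqrt{2+2})\|\delta-\delta'\|\le12\sqrt n\|\theta-\theta'\|$.

(2) If $\delta_i>0$, then $\langle\theta,v_i\rangle<1/(2\sqrt n)$.

(3) Let $i$ be the last index with $D_i\le1/2$. Then $\sum_{j\le i}\delta_j^2\ge1/4$: this follows from maximality if $i<n$, and from $\delta_n=1$ if $i=n$. Hence $\sum_{j\le i}\mu_j\ge\frac12\sum_{j\le i}\delta_j\ge1/4$. ∎

Call a family of deterministic problems indexed by $(v_i)$ a *chain* if the following holds for each $t\le n$. Whenever $\delta_j(\theta)=1$ for all $j\ge t$, the labeled rollout of $\pi_\theta$ equals a fixed function $\Psi_t(\theta,v_1,\dots,v_t)$.

When $\delta_j(\theta)=1$ for all $j\ge t$, we have $D_j\ge1$ and $\mu_j=0$ for $j>t$. Moreover, all the numbers $\delta_j,D_j,\mu_j$ are then determined by $\theta,v_1,\dots,v_{t-1}$.

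**Lemma 4.** *On a chain with $n=N$, with probability at least $3/4$, every policy that the learner deploys has $\delta_n=1$.*

*Proof.* Fix the learner's randomness. Consider a simulated run in which round $t$ is answered by $\Psi_t$, extended arbitrarily to all $\theta$. Its $t$-th policy depends only on $v_1,\dots,v_{t-1}$. By (3) and a union bound, with probability at least $3/4$, for every $t$ this policy has $\delta_j=1$ for all $j\ge t$. On this event, the simulated and real runs coincide by induction on $t$. ∎

**Reduction to two steps.** Suppose $\xi>0$. Let $\gamma=\sqrt{\min\{\xi,\varepsilon\}}$ and $\xi'=2\xi-\gamma^2\ge\xi$. We will construct maps $\theta\mapsto(\Phi_\theta,y_\theta)$ with four properties:

- **(P1)** $\|\Phi_\theta\|\le1$, $\Phi_\theta$ is $L$-Lipschitz, and $y_\theta$ is $K$-Lipschitz.
- **(P2)** $\|\Phi_\theta\theta^\star-y_\theta\|^2=\xi'$ for every $\theta$.
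- **(P3)** $\|\Phi_\theta\theta-y_\theta\|^2\ge\xi'+4\varepsilon$ whenever $\delta_n=1$.
- **(P4)** If $\delta_j=1$ for all $j\ge t$, then $(\Phi_\theta,y_\theta)$ is a fixed function of $\theta,v_1,\dots,v_t$.

Given such maps, let the initial state have feature matrix $\gamma I$ and expert action $0$. An action $x$ leads to the state $(\Phi_\theta,y_\theta)$, where $\theta$ is the projection of $x/\gamma$ onto $\Theta$. In particular, $\pi_\theta$ reaches $(\Phi_\theta,y_\theta)$.

Coupling equal time steps verifies Assumption 2. Assumption 1 holds because $l_\theta(\theta^\star)=(\gamma^2+\xi')/2=\xi$. By (P4), the family is a chain. Lemma 4 and (P3) then show that, with probability at least $3/4$, every deployed policy has
$$F(\theta)\ge(\xi'+4\varepsilon)/2\ge\xi+3\varepsilon/2 .$$

### B.2 Lower Bound from Moving Features

Let $\kappa=\max\{1,\sqrt{\xi/\varepsilon}\}$ and $c_1=200^{-2}$. Suppose
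$$n=N\le c_1\nu\kappa/\varepsilon.\tag{5}$$
Define
$$\alpha=\tfrac1{12}\min\{L/\sqrt n,1\},\qquad\Phi_\theta=\alpha f^\top,\qquad y_\theta=\Phi_\theta\theta^\star+\sqrt{\xi'}.$$
Lemma 3 and $K\ge L$ give (P1). Properties (P2) and (P4) are immediate.

If $\delta_n=1$, Lemma 3 gives $y_\theta-\Phi_\theta\theta\ge\sqrt{\xi'}+g$, where
$$g=\frac\alpha{8\sqrt n}=\frac1{96}\min\Big\{\frac Ln,\frac1{\sqrt n}\Big\}.$$
By (5) and the definition of $\nu$, both $L/n$ and $1/\sqrt n$ are at least $200\sqrt\varepsilon/\kappa$. Thus $g\ge2\sqrt\varepsilon/\kappa$. If $\kappa=1$, then $g^2\ge4\varepsilon$. Otherwise $2g\sqrt{\xi'}\ge4\varepsilon$. This proves (P3).

**The case $\xi=0$.** Take $\xi'=0$ and use horizon $2n$ with scalar actions. At step $i\le n$, the feature is $\alpha(1-D_i)_+v_i^\top$. The memory stores $\delta_j$ for those $j<i$ with $D_j<1$, which determines $(1-D_i)_+$. If $D_i<1$, the transition divides the action by $\alpha(1-D_i)$ to obtain $\langle\theta,v_i\rangle$, and stores the resulting $\delta_i$.

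After $n$ steps, the memory determines $\mu$. The last $n$ steps all have feature $\Phi_\theta=\alpha f^\top$. The expert follows $\theta^\star$ throughout, so the bias is zero.

Every feature and label is $L$-Lipschitz in $\theta$. The family is a chain, because $v_i$ appears only when $D_i<1$. By Lemma 4, with probability at least $3/4$, every deployed policy errs by at least $g$ on half of the steps. Its loss is then at least $g^2/2\ge2\varepsilon$.

### B.3 Lower Bound from Withheld Labels

Let $c_2=10^{-8}c_1$, and suppose
$$\frac{c_1\nu}\varepsilon<n=N\le\frac{c_2\nu}\varepsilon\min\Big\{\frac\xi\varepsilon,\frac K{\sqrt\nu}\Big\}.\tag{6}$$
This implies $\varepsilon\le10^{-8}\xi$, so $\xi>0$. Set
$$a=\sqrt{c_1\nu},\qquad r=\frac{2\sqrt{n\varepsilon}}a>2,\qquad b=\frac1{100}\min\Big\{\sqrt\xi,\frac K{\sqrt n}\Big\}.$$
The upper bound in (6) gives
$$\frac{ab}{\sqrt n}=\frac{\sqrt{c_1}}{100}\min\Big\{\sqrt{\frac{\nu\xi}n},\frac{K\sqrt\nu}n\Big\}\ge\frac{\sqrt{c_1}}{100}\cdot\frac\varepsilon{\sqrt{c_2}}=100\varepsilon.\tag{7}$$
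Define the following functions of $\theta$:
$$a_i=a(1-D_i/r)_+,\qquad A=\sum_ia_i\Pi_i,\qquad h=\frac1{\sqrt n}\sum_ia_i\delta_iv_i,\qquad\zeta=bf-h .$$
Subtracting $h$ will erase the labels of unlearned directions. Adding $bf$ will exaggerate the first of them. By (4) and $r>2$,
$$\|h\|^2\le a^2(r^2+1)/n\le5\varepsilon.\tag{8}$$
Hence $\|\zeta\|\le\sqrt2\,b+\sqrt{5\varepsilon}\le\sqrt{\xi'/2}$, and we may define
$$\Phi_\theta=\begin{pmatrix}A\\0\end{pmatrix},\qquad y_\theta=\begin{pmatrix}A\theta^\star+\zeta\\ \sqrt{\xi'-\|\zeta\|^2}\end{pmatrix}.$$
Property (P2) holds by construction. We verify the other three.

*(P1).* We have $\|A\|\le a\le1/200$. Since $A$ is block diagonal, its Lipschitz constant in operator norm is at most
$$4a\sqrt n/r=2c_1\nu/\sqrt\varepsilon\le2c_1L .$$
The vector $n^{-1/2}\sum_i\delta_iv_i$ has norm at most 1 and is 4-Lipschitz. Its image $h$ under $A$ therefore has Lipschitz constant at most $2c_1L+4a\le0.03L$. The constant of $bf$ is at most $12b\sqrt n\le0.12K$. Thus $\zeta$ is $0.15K$-Lipschitz.

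The map $\zeta\mapsto\sqrt{\xi'-\|\zeta\|^2}$ is 1-Lipschitz on the ball $\|\zeta\|^2\le\xi'/2$. So $y_\theta$ has Lipschitz constant at most $2c_1L+0.3K\le K$.

*(P3).* Let $x=A(\theta^\star-\theta)$. Then
$$\|y_\theta-\Phi_\theta\theta\|^2-\xi'=\|x\|^2-2\langle x,h\rangle+2b\langle x,f\rangle\ge-\|h\|^2+2b\sum_i\mu_ia_i\langle v_i,\theta^\star-\theta\rangle.$$
If $\mu_i>0$, then $D_i<1$ and hence $a_i\ge a/2$. When $\delta_n=1$, Lemma 3, (7) and (8) bound the right side below by
$$-5\varepsilon+\frac{ab}{8\sqrt n}\ge7.5\varepsilon .$$

*(P4).* We have
$$A\theta^\star+\zeta=\sum_i\Big(\frac{a_i(1-\delta_i)}{\sqrt n}+b\mu_i\Big)v_i,\qquad\|\zeta\|^2=\sum_i\Big(b\mu_i-\frac{a_i\delta_i}{\sqrt n}\Big)^2 .$$
Suppose $\delta_j=1$ for all $j\ge t$. In the first sum, the coefficient of $v_i$ vanishes for $i>t$. All scalar coefficients, as well as $A$ and $\|\zeta\|$, are determined by $\theta,v_1,\dots,v_{t-1}$. This proves (P4).

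### B.4 Lower Bound from Sampling

Suppose $m<\infty$ and
$$Nm\le\frac1{200}\Big(\frac1\varepsilon+\frac\xi{\varepsilon^2}\Big).\tag{9}$$
Take $n=16Nm$ and horizon one. The initial state has feature $\Pi_i$ and expert action $(\sqrt\xi+n^{-1/2})v_i$, where $i$ is uniform on $\{1,\dots,n\}$. This distribution does not depend on the policy, and
$$F(\theta)=\xi+\frac{\|\theta^\star-\theta\|^2}n+2\sqrt{\frac\xi n}\,\big(1-\langle\theta,\theta^\star\rangle\big).$$
Both assumptions therefore hold.

Condition on the learner's randomness, on all sampled indices, and on the corresponding $v_i$. This fixes every deployed policy $\theta_t$. The sampled blocks contribute at most $\sqrt{Nm/n}=1/4$ to $\langle\theta_t,\theta^\star\rangle$. By (3), with probability at least $3/4$, the remaining blocks contribute at most $1/4$ for every $t$. On this event,
$$F(\theta_t)\ge\xi+\frac1{4n}+\sqrt{\frac\xi n}>\xi+\varepsilon,$$
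because (9) gives $n\le0.16\max\{1/\varepsilon,\xi/\varepsilon^2\}$.

### B.5 Putting Things Together

Take $c=c_2/6$. The hypothesis of Theorem 1 implies $N\le2c\,\mathcal N$ or (9). In the first case,
$$N\le\frac{c_2\nu}\varepsilon\max\Big\{\kappa,\ \min\Big\{\frac\xi\varepsilon,\frac K{\sqrt\nu}\Big\}\Big\},$$
so (5) or (6) holds, and a deterministic construction applies. Otherwise Appendix B.4 applies. In all cases $n=O(\varepsilon^{-2})$, so $d=nk$ is polynomial in $1/\varepsilon$. ∎

## C PROOF OF THEOREM 2

Since $\varepsilon\le\nu\le1$, we have $\rho^2\le1/4$, $J\le353\nu/\varepsilon$ and $1\le\Lambda=O(\log(2d/\varepsilon))$. The algorithm uses at most $J(T+1)$ rounds, which gives the stated count. It remains to bound the probability of failure.

The parameters satisfy
$$\lambda\rho^2=T^2\varepsilon,\qquad \xi\le T^2\varepsilon/C_0^2,\qquad w_t\le2T\quad(0\le t\le T),\qquad\sum_{i<t}w_i\ge w_t^2/3\quad(t\ge1).$$
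The last inequality follows by induction from $w_0=w_1^2$.

We will repeatedly use a consequence of first-order optimality. If $z$ minimizes a quadratic $Q$ with Hessian $2V$ over a convex set, then every $u$ in that set satisfies
$$Q(u)\ge Q(z)+\|u-z\|_V^2.\tag{10}$$

### C.1 Geometry within an Epoch

Let $2\hat\Sigma_t$ be the Hessian of $\hat l_t$. Then $Q_t$ has Hessian $2V_t$, where $V_t=\lambda I+\sum_{i\le t}w_i\hat\Sigma_i$. Define the event
$$\mathcal E_t:\qquad V_t\succeq\frac12\Big(\lambda I+\sum_{i\le t}w_i\Sigma_{\theta_i}\Big).$$
These events always hold under exact feedback. For finite $m$, apply Lemma 2 in each epoch to the successive sample matrices $w_i\Phi(s)^\top\Phi(s)/(2T)$, and multiply by $2T/m$. By (2), $2T\Lambda/m\le\lambda/2$. A union bound over epochs shows that all the events $\mathcal E_t$ hold with probability at least $1-Jde^{-\Lambda}=7/8$.

When discussing round $t$, we write $V=V_{t-1}$ and $\|\cdot\|_*=\|\cdot\|_{V^{-1}}$.

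**Lemma 5.** *Let $1\le t\le T$, assume $\mathcal E_{t-1}$, and let $\theta,\theta'\in B$.*

1. *$w_t^2\Sigma_\theta\preceq12V$ and $w_t^2\|G(\theta)\|_*^2\le12F(\theta)$.*
2. *If $K/\sqrt\nu\le\xi/\varepsilon$ and $F(\theta)\ge\xi$, then*
$$w_t\|G(\theta)-G(\theta')\|_*\le\sqrt{F(\theta)-\xi}+\tfrac1{10}\|\theta-\theta'\|_V .$$

*Proof.* (1) If $\nu=1$, then $w_t^2\Sigma_\theta\preceq4T^2I=\lambda I\preceq V$.

Otherwise $\nu=L\sqrt\varepsilon$, so $2L\rho=\sqrt\nu$. Lemma 1 gives $\Sigma_\theta\preceq2\Sigma_{\theta_i}+2\nu I$ for each $i<t$. Averaging with weights $w_i$ yields
$$w_t^2\Sigma_\theta\preceq6\sum_{i<t}w_i\Sigma_{\theta_i}+2\lambda I\preceq12V .$$
The gradient bound follows from $|\langle G(\theta),v\rangle|\le\sqrt{F(\theta)}\,\|v\|_{\Sigma_\theta}$.

(2) Let $\Delta=\theta-\theta'$ and couple $s,s'$ as in Assumption 2. Write $r=\Phi(s)\theta-\pi_{\rm e}(s)$ and $r'=\Phi(s')\theta'-\pi_{\rm e}(s')$. Then
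$$\langle G(\theta)-G(\theta'),v\rangle=\mathbb E\langle(\Phi(s)-\Phi(s'))v,r\rangle+\mathbb E\langle\Phi(s')v,r-r'\rangle .$$
Also, $(\mathbb E\|r-r'\|^2)^{1/2}\le2K\|\Delta\|+\|\Delta\|_{\Sigma_{\theta'}}$, since $\|\theta\|\le1$ and $L\le K$. If $\|v\|_V\le1$, then $w_t\|v\|\le1/\sqrt\nu$. Cauchy–Schwarz and part (1) now give
$$w_t\|G(\theta)-G(\theta')\|_*\le L\|\Delta\|\sqrt{F(\theta)/\nu}+7K\|\Delta\|+\frac{12}{w_t}\|\Delta\|_V .$$
If $\nu=1$, the first term is at most $3K\|\Delta\|$, because $\sqrt{F(\theta)}\le\|\theta-\theta^\star\|+\sqrt\xi\le3$. If $\nu<1$, then $L\|\Delta\|\le\sqrt\nu$ and $L=\nu/\sqrt\varepsilon$. The first term is then at most $\sqrt{F(\theta)-\xi}+\sqrt{\nu\xi/\varepsilon}\,\|\Delta\|$.

Finally, $\|\Delta\|\le\|\Delta\|_V/(2T\sqrt\nu)$. By (2), the total coefficient of $\|\Delta\|_V$ is at most
$$\frac{\sqrt{\xi/\varepsilon}+10K/\sqrt\nu}{2T}+\frac{12}{200}\le\frac5{C_0}+0.06\le\frac1{10}.\qquad∎$$

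### C.2 Decomposition

For the analysis only, *interrupt* the algorithm just before it samples in a round $t\ge1$ if $F(\theta_t)\le\xi+\varepsilon$ or $\mathcal E_{t-1}$ fails.

Fix an epoch that starts before any interruption. Let $\sigma\ge0$ be the last round sampled before the epoch ends or is interrupted. The event $\{t\le\sigma\}$ is determined before the samples of round $t$ are drawn. For $1\le t\le\sigma$, put
$$e_t=F(\theta_t)-\xi>\varepsilon,\qquad\eta_t=\frac{w_{t+1}^2}\lambda\|\hat g_t-G(\theta_t)\|^2,$$
$$S_t=Q_{t-1}(z_{t-1})+w_t\hat l_t(\theta_t)-Q_t(z_t),$$
and set $e_0=\eta_0=0$.

By (10), $Q_\sigma(\theta^\star)\ge Q_\sigma(z_\sigma)+\lambda\|z_\sigma-\theta^\star\|^2$. Telescoping the definition of $S_t$ and using $Q_0(z_0)\ge0$ gives
$$\lambda\|z_\sigma-\theta^\star\|^2\le\lambda\|p-\theta^\star\|^2+w_0\hat l_0(\theta^\star)+\sum_{t=1}^\sigma\Big(S_t-w_t\big[\hat l_t(\theta_t)-\hat l_t(\theta^\star)\big]\Big).\tag{11}$$

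### C.3 Upper Bound of the Stability Terms

**Lemma 6.** *On every sample path,*
$$\sum_{t=1}^\sigma S_t\le\frac{120T^2\varepsilon}{C_0}+\sum_{t=1}^\sigma(72e_t+16\eta_t).$$

*Proof.* Expanding $\hat l_t$ around $\theta_t$ gives
$$S_t=Q_{t-1}(z_{t-1})-Q_{t-1}(z_t)+2w_t\langle\hat g_t,\theta_t-z_t\rangle-w_t\|z_t-\theta_t\|^2_{\hat\Sigma_t}.\tag{12}$$

*A bound for every round.* Since the epoch reached round $t$, we have $z_{t-1}\in B$. Adding the inequalities (10) for the two minimizers $z_{t-1}$ and $\theta_t$ gives $\|\theta_t-z_{t-1}\|_V\le w_t\|h_t\|_*$. Also, $Q_{t-1}(z_t)-Q_{t-1}(z_{t-1})\ge\|z_t-z_{t-1}\|_V^2$. Splitting $\theta_t-z_t$ at $z_{t-1}$ in (12), we get
$$S_t\le w_t^2\|\hat g_t\|_*^2+2w_t^2\|\hat g_t\|_*\|h_t\|_*\le2w_t^2\|\hat g_t\|_*^2+w_t^2\|h_t\|_*^2 .$$
Lemma 5(1) and $V\succeq\lambda I$ give
$$w_t^2\|\hat g_t\|_*^2\le24(\xi+e_t)+2\eta_t,\qquad w_t^2\|h_t\|_*^2\le24(\xi+e_{t-1})+2\eta_{t-1}.$$
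Therefore
$$S_t\le72\xi+48e_t+24e_{t-1}+4\eta_t+2\eta_{t-1}.\tag{13}$$
If $\xi/\varepsilon<K/\sqrt\nu$, then (2) gives $T\xi\le T^2\varepsilon/C_0$, and summing (13) proves the lemma. From now on, assume $K/\sqrt\nu\le\xi/\varepsilon$.

*A sharper bound before the last round.* For $t<\sigma$ we have $z_t\in B$. Applying (10) first at $\theta_t$ and then at $z_{t-1}$ gives
$$Q_{t-1}(z_t)+2w_t\langle h_t,z_t-\theta_t\rangle\ge Q_{t-1}(z_{t-1})+\|\theta_t-z_{t-1}\|_V^2+\|z_t-\theta_t\|_V^2 .$$
Insert this in (12), use $V_t=V+w_t\hat\Sigma_t$, and apply Young's inequality:
$$S_t\le2w_t^2\|\hat g_t-h_t\|_*^2-\|\theta_t-z_{t-1}\|^2_{V_{t-1}}-\tfrac12\|z_t-\theta_t\|_{V_t}^2.\tag{14}$$
For $t=1$, the positive term is at most $48(\xi+e_1)+4\eta_1$. For $2\le t<\sigma$, Lemma 5(2) bounds it by
$$2\Big(\sqrt{e_t}+\sqrt{\eta_t}+\sqrt{\eta_{t-1}}+\tfrac1{10}\|\theta_t-\theta_{t-1}\|_V\Big)^2\le8(e_t+\eta_t+\eta_{t-1})+0.08\|\theta_t-\theta_{t-1}\|_V^2 .$$
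The negative terms of (14) in rounds $t$ and $t-1$ absorb the last term, because
$$\tfrac13\|\theta_t-\theta_{t-1}\|_{V_{t-1}}^2\le\|\theta_t-z_{t-1}\|_{V_{t-1}}^2+\tfrac12\|z_{t-1}-\theta_{t-1}\|_{V_{t-1}}^2 .$$
Sum (14) over $t<\sigma$ and use (13) for $t=\sigma$. The total is at most $120\xi+\sum_t(72e_t+16\eta_t)$. Since $\xi\le T^2\varepsilon/C_0^2$, the lemma follows. ∎

### C.4 Putting Things Together

Condition on the past before sampling in a round $1\le t\le\sigma$. By Assumption 1, the conditional mean of $\hat l_t(\theta_t)-\hat l_t(\theta^\star)$ is at least $e_t$. Since $\|\Phi\|\le1$, the conditional variance of $\hat g_t$ is at most $F(\theta_t)/m$. Using $w_{t+1}^2\le4Tw_t$, $F(\theta_t)\le(1+\xi/\varepsilon)e_t$ and (2), we obtain
$$\mathbb E[\eta_t\mid\text{past}]\le\frac{w_te_t(1+\xi/\varepsilon)}{m\nu T}\le\frac{w_te_t}{C_0}.$$
Because $w_t\ge200$, we have
$$72e_t+\frac{16w_te_t}{C_0}-w_te_t\le-\frac{w_t\varepsilon}2 .$$
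The initial round contributes $w_0\mathbb E\hat l_0(\theta^\star)\le C_0\xi\le T^2\varepsilon/C_0$.

Now take expectations in (11), conditionally on the start of the epoch, and apply Lemma 6. Since $121/C_0\le1/16$ and $\lambda\rho^2=T^2\varepsilon$,
$$\mathbb E\|z_\sigma-\theta^\star\|^2\le\|p-\theta^\star\|^2+\frac{\rho^2}{16}-\frac{\rho^2}{2T^2}\,\mathbb E\sum_{t=1}^\sigma w_t .$$
Define $p^+=(p+z_\sigma)/2$, whether or not the epoch was interrupted. The parallelogram identity gives
$$\mathbb E\|p^+-\theta^\star\|^2\le\|p-\theta^\star\|^2+\frac{\rho^2}{32}-\mathbb E\left[\frac{\rho^2}{4T^2}\sum_{t=1}^\sigma w_t+\frac14\|z_\sigma-p\|^2\right].\tag{15}$$
The bracket is non-negative. If the epoch is not interrupted, then $\sigma=T$ or $\|z_\sigma-p\|>\rho$. In either case the bracket is at least $\rho^2/8$.

Let $q_j$ be the probability that the first $j$ epochs finish without interruption, with $q_0=1$. Freeze the anchor $p$ after an interrupted epoch. Summing (15) over epochs, and using $\|\theta^\star\|\le1$ and the monotonicity of $q_j$, gives
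$$0\le1+\sum_{j=1}^J\Big(\frac{\rho^2}{32}q_{j-1}-\frac{\rho^2}8q_j\Big)\le1+\frac{\rho^2}{32}-\frac{3\rho^2}{32}Jq_J .$$
Since $\rho^2\le1/4$ and $J\rho^2\ge88$, it follows that $q_J\le1/8$.

Thus, with probability at least $3/4$, an interruption occurs and every event $\mathcal E_t$ holds. The interruption must then be caused by a policy with $F(\theta_t)\le\xi+\varepsilon$, and Algorithm 1 deploys that policy. ∎
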